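# Exactly One Spurious State in Analog Associative Memories with Infinitely Divisible Codes, Moderate Gain and Small Extensive Load

Claude

*Autonomous unpublished manuscript*

## Abstract

We count all the attractors of a fully connected network of $N$ threshold-linear units that stores $p=\lfloor\alpha N\rfloor$ random patterns with the covariance rule, at fixed mean activity. The code belongs to a class of infinitely divisible distributions that includes the exponential code. If the normalized gain lies between 1 and 2, and $\alpha$ is a small enough constant, then with high probability there are exactly $p+1$ attractors. There is one for each memory, and one whose overlaps with all the memories vanish as $N\to\infty$. At higher gain the same count holds under a random external signal of order $N^{-1/2}$ per pattern, above an explicit threshold.

## I. Introduction

An autoassociative network retrieves a memory by descending an energy landscape that Hebbian learning has shaped around the stored patterns [1]. Learning also creates minima that nobody meant to store, and a cue that falls into one of them is lost. How many such minima are there? Can a network with ordinary pairwise Hebbian synapses hold a number of memories proportional to its size, and almost nothing else?

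With binary units it does not. There are stable mixtures of a few patterns [2], which Gayrard has recently constructed rigorously in great variety [3]. At extensive load there is also a spin glass, and the expected number of metastable states is exponentially large [4].

Analog units do better. Waugh, Marcus and Westervelt argued that graded responses thin out the glassy minima [5]. For threshold-linear units [6], Treves found that replica symmetry breaking is confined to a restricted part of the phase diagram [7]. Roudi and Treves then examined symmetric mixtures of two and three patterns, and found none stable with ternary or exponential codes [8]. These calculations suggest a nearly clean landscape, but they do not count its minima. They leave out asymmetric mixtures, mixtures of very many weak components, and metastable glassy states that equilibrium calculations do not see.

Counting is delicate even at small load. The states that are weakly correlated with every pattern fill a $p$-dimensional sphere on which the mean field energy is almost flat, so the quenched noise decides how many minima it carries. Uniform convergence to a mean field landscape, as in [9], cannot resolve them. For Gaussian spherical spin glasses, a strong enough field is known to leave a single minimum [10,11]. Huang and Sellke extended this to approximate critical points [12], and we borrow their use of such points and their idea of following a minimum as the field varies. For empirical risks with Gaussian data and smooth losses, Montanari and Saeed give conditions under which the exponential growth rate of the number of minima vanishes [13]. Here the patterns are skewed and may have an atom, the transfer function has a kink, and we want the exact number.

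We prove that the number is $p+1$, for a class of infinitely divisible codes, at small extensive load and normalized gain between 1 and 2. The whole glassy sector reduces to one attractor, which resembles no memory. At higher gain a weak random signal produces the same result. We know of no earlier exact count in the retrieval phase of this model at extensive load.

## II. Threshold-linear model

There are $N$ units with rates $V_i\ge0$, and $p=\lfloor\alpha N\rfloor$ patterns with independent, identically distributed entries $\eta_i^\mu\ge 0$. We call the code *admissible* if

- $\eta$ is infinitely divisible;
- $\mathbb E e^{u\eta}<\infty$ for some $u>0$;
- the Lévy measure of $\eta$ has a density that is positive almost everywhere on $(0,\infty)$.

Gamma laws are admissible. So is the exponential code $4ae^{-2\eta}+(1-2a)\delta(\eta)$ of [8] at every sparseness $0<a<1/2$, since its Lévy density is $(e^{-2u}-e^{-2u/(1-2a)})/u$.

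Let $\xi_i^\mu$ be $\eta_i^\mu$ shifted and scaled to mean 0 and variance 1, and let $\xi_i=(\xi_i^\mu)_\mu\in\mathbb R^p$. The weights and the steady states are given by

$$J_{ij}=\frac{\xi_i\cdot\xi_j}{N}\ \ (i\ne j),\qquad J_{ii}=0,\qquad V_i=g\Big(\sum_jJ_{ij}V_j+s\cdot\xi_i+b\Big)_+ .\tag{1}$$

Our gain $g$ is the product $gT_0$ of [8]. The uniform input $b$ holds the mean rate at a value $a$. The external signals are $s^\mu=\gamma a z^\mu/\sqrt N$, with independent standard normal $z^\mu$. The main case is $\gamma=0$, in which there is no signal.

An *attractor* is a local minimum of the energy

$$E(V)=\frac1N\Big[\sum_i\frac{V_i^2}{2g}-\frac12\sum_{i,j}J_{ij}V_iV_j-\sum_i(s\cdot\xi_i)V_i\Big]\tag{2}$$

on the set $\{V\ge0,\ \sum_iV_i=aN\}$. Its *overlap vector* is $N^{-1}\sum_i\xi_iV_i$.

Let $Z$ be standard normal. For $g>1$ define $t$ by $\mathbb P(Z>t)=1/g$, let $\varphi$ be the normal density at $t$, and put

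$$\bar a=\mathbb E(Z-t)_+=\varphi-t/g,\qquad c=\gamma\bar a,\qquad \beta_1^2=\mathbb E(Z-t)_+^2+c^2,\qquad\beta_2^2=1/g .\tag{3}$$

Then $\beta_1^2-\beta_2^2=\bar a(\gamma^2\bar a-t)$. The value of $a$ only sets the scale of the rates, so we take $a=g\bar a$.

**Theorem.** *Let the code be admissible, let $g>1$, and suppose that $\gamma^2\bar a>t$. For $\gamma=0$ this means $1<g<2$. There is $\alpha_0>0$ such that, for each fixed $0<\alpha<\alpha_0$, with probability tending to one as $N\to\infty$, the network has exactly $p+1$ attractors.*

*(a) For each $\mu$, one attractor has overlap vector $y_*e_\mu+O(\sqrt\alpha)$ in Euclidean norm. The number $y_*>0$ depends only on the code and on $g$.*

*(b) For the remaining attractor, the null state, the largest absolute overlap tends to zero in probability.*

*(c) At the null state, the least eigenvalue of the stability matrix (6) is $(\Gamma+o(1))\sqrt\alpha$, where $\Gamma=(\beta_1-\beta_2)^2/\beta_1$ and $o(1)\to0$ as $\alpha\to0$.*

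Throughout, $N\to\infty$ is taken first, and $\varepsilon=\sqrt{p/N}$. The symbol $o(1)$ denotes a quantity that tends uniformly to zero as $\alpha\to0$, while $o_N(1)$ tends to zero at fixed $\alpha$. Constants $C$ do not depend on $\alpha$ or $N$. Unmarked norms are Euclidean or operator norms, and $\circ$ is the coordinatewise product.

We first pass from rates to overlaps. For $x=(m,b)\in\mathbb R^{p+1}$ write

$$X=(\xi,1),\qquad h=X\cdot x,\qquad A=\{h>0\},$$

where $\xi\in\mathbb R^p$. Let $P$ be the expectation over $\xi$ and $P_N$ the average over units. Put $1/g_i=1/g+|\xi_i|^2/N$, and let $\hat P_N$ be $P_N$ with unit $i$ weighted by $g_i/g$.

The energy $E(V)$ is the minimum over $m$ of

$$\tfrac12|m-s|^2+\frac1N\sum_i\Big(\frac{V_i^2}{2g_i}-V_i\,\xi_i\cdot m\Big),$$

attained when $m-s$ is the overlap vector. Minimizing over $V$ instead gives $V_i=g_i(X_i\cdot x)_+$ and the value $gF(m)+|s|^2/2$, where

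$$F(m)=\max_b\Big[\frac{|m|^2}{2g}+\bar ab-\frac12\hat P_Nh_+^2-\varepsilon\zeta\cdot m\Big],\qquad\zeta=\frac{cz}{\sqrt p}.\tag{4}$$

Both partial problems are strictly convex, with continuous minimizers. Hence attractors correspond one to one to local minima of $F$.

The function $F$ is $C^1$ and piecewise quadratic. The maximizer $b=b(m)$ and the gradient satisfy

$$\hat P_Nh_+=\bar a,\qquad\nabla F(m)=m/g-\hat P_N[\xi h_+]-\varepsilon\zeta .\tag{5}$$

Almost everywhere on any line, the second derivative of $F$ is given by the *stability matrix*

$$S(m)=\frac Ig-\hat P_N[\xi\xi^T1_A]+\frac{\hat P_N[\xi1_A]\,\hat P_N[\xi1_A]^T}{\hat P_N(A)} .\tag{6}$$

Restricting $V$ to the active units shows that $F(m+v)\le F(m)+\nabla F(m)\cdot v+\frac12v^TS(m)v$ for small $v$. So $S\ge0$ at every local minimum.

## III. Mean field solutions and their stability

We begin with estimates that hold for all states at once.

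**Lemma 1.** *For small $\alpha$, the following hold with high probability.*

*(a) $\|(P_N-P)[XX^T1_B]\|\le C\varepsilon(P(B)+\varepsilon)^{1/4}$ for every intersection $B$ of two half-spaces, open or closed.*

*(b) $P_N[(v\cdot X)^21_{|v\cdot X|>L}]\le C\varepsilon^{5/4}$ for every unit vector $v$, where $L=C\log(1/\varepsilon)$.*

*(c) $|(P_N-P)[(\xi\circ\xi-\mathbf 1)1_B]|\le C\sqrt\varepsilon$ for every half-space $B$.*

*(d) For every set $D$ of at least $N/(2g)$ units, the eigenvalue distribution of $(Np)^{-1/2}\sum_{i\in D}(\xi_i\xi_i^T-I)$ is within $o(1)$ of the semicircle law of variance $|D|/N$, in the bounded-Lipschitz metric.*

*(e) $g_i/g=1+O(\alpha)$, $|z|\le2\sqrt p$, and all $|\xi_i^\mu|$ and $|z^\mu|$ are at most $\log^2N$.*

*Proof.* Part (e) follows from tail bounds. Bernstein's inequality gives $P(|v\cdot X|>u)\le Ce^{-u/C}$ for unit $v$. We also use three standard facts.

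- For a class of sets of Vapnik–Chervonenkis dimension $O(p)$, each of probability at most $q$, one has $\mathbb E\sup|P_N-P|\le C(\varepsilon\sqrt{q\log(e/q)}+\varepsilon^2\log(e/q))$ [14].
- An $N\times p$ matrix with i.i.d. centered entries of unit variance and finite fourth moment has norm $(1+o_N(1))(\sqrt N+\sqrt p)$ [15].
- An $n\times p$ matrix with independent centered entries bounded by $L$ has norm at most $CL(\sqrt n+\sqrt p+u)$, with probability at least $1-2e^{-u^2}$ [16].

Apply the first fact to the dyadic values $q\ge\varepsilon$, together with the bounded difference inequality. This gives

$$|(P_N-P)(B')|\le C\varepsilon\,(P(B')+\varepsilon)^{1/3}\tag{7}$$

for all $B'$ obtained by intersecting $B$ with a level set of $|v\cdot X|$ or of $v\cdot(\xi\circ\xi-\mathbf 1)$.

In particular, at most $C\varepsilon^{4/3}N$ units have $|v\cdot X_i|>L$. Truncate the pattern entries at $L$ and recenter them. The remainder has variance at most $\varepsilon^4$, so its matrix has norm $O(\varepsilon^2\sqrt N)$. By the third fact and a union bound, any $C\varepsilon^{4/3}N$ rows of the truncated matrix have squared norm at most $CL^3\varepsilon^{4/3}N$. This proves (b).

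For (a), write $\min((v\cdot X)^2,L^2)$ as an integral of indicators. By (7), its contribution is at most

$$C\varepsilon\int_0^{L^2}\big(\min(P(B),Ce^{-\sqrt u/C})+\varepsilon\big)^{1/3}du\le C\varepsilon(P(B)+\varepsilon)^{1/4}.$$

The rest is controlled by (b).

For (c), let $f=v\cdot(\xi\circ\xi-\mathbf 1)$ with $|v|=1$. The second fact gives $P_Nf^2\le C$ for all such $v$. Clipping $f$ at $\pm\varepsilon^{-1/2}$ therefore costs $O(\sqrt\varepsilon)$. By (7), the clipped function also contributes $O(\sqrt\varepsilon)$.

For (d), truncate at a large constant and control the remainder by the second fact. With bounded entries, averages of convex Lipschitz functions of the singular values deviate from their means by a fixed amount with probability at most $e^{-N^2/C'}$, where $C'$ does not depend on $N$ [17]. This allows a union bound over the $2^N$ sets $D$. The Marchenko–Pastur theorem identifies the limit, which becomes the semicircle law as $\alpha\to0$. ∎

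We work on this event from now on. Put $\mathcal H(x)=\varepsilon^{-1}(P_N-P)[XX^T1_A]$. Then $\|\mathcal H\|\le C$. The gradient of $\varepsilon^{-1}(P_N-P)h_+^2/2$ is $\mathcal H(x)x$, and its increment along a segment is the integral of $\mathcal H$ applied to the segment's direction.

If $\frac12\le|m|\le2$, the Berry–Esseen and Chebyshev inequalities give $P(A\triangle A')\le C(|x-x'|^{1/2}+\|m\|_\infty)$. So, for $|x-x'|\le 1$,

$$\|\mathcal H(x)-\mathcal H(x')\|\le C\big(|x-x'|+\|m\|_\infty+\varepsilon\big)^{1/8}.\tag{8}$$

The code enters through a classical identity [18]. Let $\nu$ be the Lévy measure of a single entry $\xi^\mu$, and let $T,T'$ be independent with law $u^2\nu(du)$. Then

$$\mathbb E[\xi^\mu f(\xi^\mu)]=\mathbb E\big[(f(\xi^\mu+T)-f(\xi^\mu))/T\big].$$

Let $U$ be uniform on $[0,1]$, and put $Q(y)=P(h+y>0)$ and $q(y)=\mathbb EQ(yUT)$. Applying the identity once or twice gives

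$$P[\xi^\mu h_+]=m_\mu q(m_\mu),\qquad P[\xi^\mu1_A]=\mathbb E\frac{Q(m_\mu T)-Q(0)}T,\tag{9}$$

$$P[\xi^\mu\xi^\nu1_A]=\delta_{\mu\nu}\,\mathbb EQ(m_\mu T)+\mathbb E\frac{Q(m_\mu T+m_\nu T')-Q(m_\mu T)-Q(m_\nu T')+Q(0)}{TT'} .\tag{10}$$

**Proposition 1.** *There is $y_*>0$ with the following property. For small $\alpha$, a ball of fixed radius around each $y_*e_\mu$ contains exactly one local minimum of $F$, at distance $O(\varepsilon)$ from its center. Every other local minimum is* diffuse, *meaning that*

$$\|m\|_\infty+\big||m|-1\big|+|b+t|=o(1).$$

*Proof.* We first show that critical points are bounded. Suppose $b\le0$. Then $h_+\le|\xi\cdot m|1_A$, so (5) gives

$$|m|\ge1/C,\qquad |m|/g\le C\varepsilon+C(P(A)^{1/2}+\varepsilon)|m|.$$

Hence $P(A)\ge1/C$, and $|x|\le C|m|$ by Chebyshev's inequality. Using (5) again, and Hölder's inequality,

$$|x|\le C|P[\xi h_+]|\le C(Ph_+^2)^{1/2}\le C(Ph_+)^{1/3}|x|^{2/3}.$$

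Thus $Ph_+\ge|x|/C$. This also holds when $b>0$, since then $Ph_+\ge\max(b,P(\xi\cdot m)_+)$. As $Ph_+=\bar a+O(\varepsilon|x|)$, we get $|x|\le C$.

Now take any sequence of local minima with $\alpha\to0$ and $p\to\infty$, and order the coordinates by decreasing $|m_\mu|$. Along a subsequence, $b$ converges, $m_\mu\to y_\mu$, and $|m|^2\to\sum y_\mu^2+v_0^2$. The input converges in law to $h=\sum y_\mu\xi^\mu+v_0Z+b$, with $Ph_+=\bar a$.

By (5) and (9), $\sum m_\mu^2(q(m_\mu)-1/g)^2\to0$. In the limit, $q(y_\mu)=1/g$ whenever $y_\mu\ne0$. If $v_0>0$, the limiting $Q$ is continuous, and the small coordinates give $q(0)=1/g$ as well.

The nondecreasing function $q$ takes the value $1/g$ at most once. Indeed, $q(y)=q(y')$ with $y>y'$ forces $Q(yu)=Q(y'u)$ for almost every $u>0$. Since $Q$ rises from 0 to 1, this requires $q(y)=1$ or $q(y')=0$.

If $v_0>0$, all the $y_\mu$ therefore vanish. The equations $P(A)=1/g$ and $Ph_+=\bar a$ then give $v_0=1$ and $b=-t$. This is the diffuse case.

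If $v_0=0$, then $m$ converges in norm to a vector with $n\ge0$ equal nonzero entries $y$. The only possible atom of $\xi^\mu$ is at the lower end of its support [19]. An atom of $h$ at 0 would thus force $q(y)\in\{0,1\}$ if $n\ge1$, while $h=\bar a$ if $n=0$. So there is no such atom, and $S$ approaches in norm the matrix (6) computed with $P$ at the limit point.

In the direction of a pattern outside the mixture, this matrix has the value $1/g-Q(0)$. That excludes $n=0$ and $y<0$. If $n\ge2$, its value in the direction $(e_1-e_2)/\sqrt2$ is, by (9) and (10),

$$1/g-\mathbb EQ(yT)=\mathbb E[Q(yUT)-Q(yT)]<0 .$$

The inequality is strict because equality would give $q(y)=1$. Hence $n=1$ and $h=y(\xi^1-\theta)$ with $y>0$. The equation $\mathbb P(\xi^1+UT>\theta)=1/g$ has a unique solution $\theta$, and $Ph_+=\bar a$ then fixes $y=y_*$.

At this point the limiting matrix is diagonal. Its entries are $1/g-Q(0)>0$ and, since $1/g=P[\xi^1(\xi^1-\theta)_+]$,

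$$1/g-P(A)\operatorname{Var}(\xi^1\mid A)=P[\xi^11_A]\;\mathbb E[\xi^1-\theta\mid A]>0 .$$

By continuity and Lemma 1, $F$ is uniformly strongly convex on a fixed ball around each $y_*e_\mu$. Its gradient at the center is $O(\varepsilon)$, which completes the proof. ∎

It remains to prove that there is exactly one diffuse local minimum.

## IV. Weakly correlated states

For diffuse states the input is nearly Gaussian, and we need the first correction. Let $P_G$ denote expectation with $\xi$ standard Gaussian, and let $Q_G$ be the corresponding $Q$. Then

$$P_G[\xi h_+]=Q_G(0)m,\qquad P_G[\xi1_A]=Q_G'(0)m,\qquad P_G[\xi\xi^T1_A]=Q_G(0)I+Q_G''(0)mm^T .$$

Put $\kappa=\varphi\,\mathbb ET/2>0$. The symbols $\kappa_\mu$ denote numbers equal to $\kappa+o(1)$, which may change from one formula to the next.

**Lemma 2.** *Suppose that $\delta=\|m\|_\infty=o(1)$ and $(|m|,b)=(1,-t)+o(1)$. Then*

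*(a) $P[\xi h_+]=P(A)\,m+(\kappa_\mu m_\mu^2)_\mu+O(\delta^3)$;*

*(b) $P[((\xi^\mu)^2-1)1_A]=2\kappa_\mu m_\mu+O(\delta^3)$ and $P[\xi^\mu1_A]=O(|m_\mu|+\delta^3)$;*

*(c) $(P-P_G)[XX^T1_A]=\operatorname{diag}\big((2\kappa_\mu m_\mu)_\mu,\,0\big)+O(|m\circ m|)$.*

*Proof.* Because $\nu$ has a density, the characteristic function of $\xi^\mu$ is bounded by $\exp(-\min(u^2,1)/C)$. That of $h$ is therefore bounded by $\exp(-\min(u^2,\delta^{-2})/C)$. For $|u|\le1/\delta$, it differs from its Gaussian counterpart by at most $C|u|^3e^{-u^2/C}\sum|m_\mu|^3$.

Add $\delta^6Z$ to $h$, and let $\tilde Q$ be the resulting $Q$. By Fourier inversion, $\tilde Q$ and its first three derivatives differ uniformly from those of $Q_G$ by

$$O\Big(\sum|m_\mu|^3+\delta^{12}\Big)=O(|m\circ m|).$$

In particular the smoothed input has a bounded density. So the smoothing changes the indicator of $A$ with probability $O(\delta^6)$. By the Cauchy–Schwarz inequality, it changes the moments in the statement by $O(\delta^3)$.

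Now expand (9) and (10) with $\tilde Q$ in place of $Q$. We have

$$q(m_\mu)-\tilde Q(0)=\kappa_\mu m_\mu,\qquad\mathbb E\tilde Q(m_\mu T)-\tilde Q(0)=2\kappa_\mu m_\mu .$$

The first difference in (9) is $\tilde Q'(0)m_\mu+O(m_\mu^2)$. The second difference in (10) is $\tilde Q''(0)m_\mu m_\nu+O(|m_\mu m_\nu|(|m_\mu|+|m_\nu|))$, and these last errors have Frobenius norm $O(|m\circ m|)$. Since $\delta^2\le|m\circ m|$, all three claims follow. ∎

**Lemma 3.** *At a diffuse local minimum,*

$$|m\circ m|=O(\varepsilon),\qquad\max_\mu m_\mu\le C\varepsilon,\qquad(|m|,b)=(1,-t)+O(\varepsilon).$$

*Proof.* Let $\ell_0=1/g-P(A)$ and $\epsilon'=\varepsilon+\delta^3$. The conditions $\nabla F=0$ and $S_{\mu\mu}\ge0$ give

$$\big|\big(m_\mu(\ell_0-\kappa_\mu m_\mu)\big)_\mu\big|\le C\epsilon',\qquad\ell_0\ge2\kappa_\mu m_\mu-C\epsilon' .$$

Some coordinate has $|m_\mu|\le2/\sqrt p$, so $\ell_0\ge-C\epsilon'$. For either sign of $m_\mu$ it follows that $\ell_0-\kappa_\mu m_\mu\ge\frac\kappa2|m_\mu|-C\epsilon'$. Hence $|m\circ m|\le C(\varepsilon+\delta^3)$.

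Since $\delta^2\le|m\circ m|$, this gives $|m\circ m|=O(\varepsilon)$. Then $\ell_0=O(\varepsilon)$, and so $m_\mu\le C\varepsilon$. Finally, Lemma 2(c) gives $P_G(A)=1/g+O(\varepsilon)$ and $P_Gh_+=\bar a+O(\varepsilon)$. These two equations determine $|m|$ and $b$ to within $O(\varepsilon)$. ∎

Lemma 3 still allows mixtures of about $1/\alpha$ patterns with overlaps of order $\sqrt\alpha$. For such states the skewness of the code and the noise are equally important, so they must be treated together.

## V. The noise landscape

For a unit vector $\sigma$, take $x=(\sigma,-t)$ and define

$$W(\sigma)=\varepsilon^{-1}(P_N-P)h_+^2/2+\zeta\cdot\sigma,\qquad d(\sigma)=\varepsilon^{-1}(P_N-P)(A),$$

$$w(\sigma)=\varepsilon^{-1}(P_N-P)[\xi h_+-\sigma1_A]+\zeta,\qquad H(\sigma)=\varepsilon^{-1}(P_N-P)[(\xi\xi^T-I)1_A].$$

The Euclidean gradient and Hessian of $W$ are $w+d\sigma$ and $H+dI$. The quantities $|w-\zeta|$, $|d|$ and $\|H\|$ are bounded independently of $c$. For another unit vector $\sigma'=\sigma+v$ we have $\sigma\cdot v=-|v|^2/2$, so (8) gives

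$$W(\sigma')-W(\sigma)=w\cdot v+\tfrac12v^THv+O\big((|v|+\|\sigma\|_\infty+\varepsilon)^{1/8}|v|^2\big).\tag{11}$$

By Bessel's inequality, $P[(\xi\xi^T-I)1_A]$ has bounded Frobenius norm, so it does not affect limiting eigenvalue distributions. By Lemma 1(d), the eigenvalue distribution of $H(\sigma)$ thus approaches the semicircle law on $[-2\beta_2,2\beta_2]$ as $\|\sigma\|_\infty+\alpha\to0$.

Let $\Pi$ be the projection onto $\sigma^\perp$, and let $\lambda(\sigma)$ be the largest eigenvalue of $\Pi H(\sigma)\Pi$ on $\sigma^\perp$. Put $r_*=\beta_1+\beta_2^2/\beta_1$, so that $r_*-2\beta_2=\Gamma$.

The next proposition is the main step. It allows an arbitrary force $k$ on a few coordinates. This force will represent either the skewness of the code or the reaction of a constraint.

**Proposition 2.** *Fix $M<\infty$, $\delta>0$, and a compact interval of values of $c$ on which $\beta_1>\beta_2$. There is $\iota>0$ such that, for small $\alpha$, the following holds with high probability, simultaneously for all $c$ in the interval.*

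*Let $\sigma$ be a unit vector with $\|\sigma\|_\infty\le\iota$. Let $K$ be a set of at most $\sqrt p$ coordinates, and let $k$ be supported on $K$ with $|k|\le M$. Let $2\beta_2-\iota\le r\le M$. If*

$$|w(\sigma)+k-r\sigma|\le\iota,\qquad k\cdot\sigma\le\tfrac r2|\sigma_K|^2+\iota,\tag{12}$$

*then $|k|\le\delta$, $|r-r_*|\le\delta$ and $\lambda(\sigma)\le2\beta_2+\delta$.*

*Proof.* We use a volume form of the Kac–Rice method. A counterexample would generate a large set of pairs $(\sigma,u)$, with $\sigma$ nearly stationary and $u$ nearly a top eigenvector. We show that the expected volume of such pairs is exponentially smaller than that. In this proof $o(p)$ refers to $N\to\infty$ at fixed $\alpha$.

*Step 1: the exponent.* For $r\ge2\beta_2$ write $r=1/\chi+\beta_2^2\chi$ with $0<\chi\le1/\beta_2$. The mean of $\log(r-\cdot)$ under the semicircle law is $\Lambda(r)=\beta_2^2\chi^2/2-\log\chi$. For $j\ge\beta_2$,

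$$\Sigma(j,r):=\frac12+\Lambda(r)-\log j-\frac{r^2}{2(j^2+\beta_2^2)}\le0,\tag{13}$$

with equality only at $r=j+\beta_2^2/j$. Indeed, $\partial_r\Sigma=(\chi j^2-1/\chi)/(j^2+\beta_2^2)$, and $\Sigma=0$ at $\chi=1/j$.

Let $u\perp\sigma$ be a unit vector. For a small $\tau$, chosen below, let $K'=\{\mu:|u_\mu|>\tau\}$. Put $\varsigma=|\sigma_{K^c}|$ and $\varsigma'=|u_{K'^c}|$. Consider test vectors

$$v=\theta_1\sigma_{K^c}+\theta_2\sigma_K+\theta_3k,\qquad v'=\theta_4u_{K'^c}+\theta_5u_{K'} .$$

With a constant $C_0$ fixed in Step 2, and for $r,\lambda\ge2\beta_2$, define

$$\mathcal V=\beta_1^2|v|^2+\beta_2^2\big((v\cdot\sigma)^2+|v'|^2+(v'\cdot u)^2\big)+C_0\big(|\Pi v||v'_{K'}|+|v'_{K'}|^2\big),$$

$$\Theta=1+\log\frac{\varsigma\varsigma'}{\beta_1\beta_2}+\Lambda(r)+\Lambda(\lambda)-v\cdot(r\sigma-k)-\lambda v'\cdot u+\frac{\mathcal V}2 .$$

Apart from the coefficients $\theta$, this depends only on the bounded parameters $c,r,\lambda,\varsigma,\varsigma',k\cdot\sigma,|k|$.

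Suppose that $k\cdot\sigma\le\frac r2|\sigma_K|^2$. We claim that some $\theta$ gives $\Theta<0$, unless $k=0$, $r=r_*$ and $\lambda=2\beta_2$. This is clear if $\varsigma\varsigma'=0$. Otherwise, optimizing over $\theta_1$ and $\theta_4$ alone gives

$$\Theta=\Sigma(j,r)+\Sigma(j',\lambda),\qquad j=\beta_1/\varsigma,\quad j'=\beta_2/\varsigma' .$$

If this is not negative, both terms vanish. Then $r=j+\beta_2^2/j$ and $v\cdot\sigma=1/j$, and likewise for $\lambda$ and $v'\cdot u$.

The gradient of $\Theta$ with respect to $v_K$ is now $k-j\sigma_K$. So $\Theta$ can be lowered unless $k=j\sigma_K$. But $j>\beta_2$ implies $j>r/2$, so the assumed inequality then forces $\sigma_K=0$. Hence $k=0$, $r=r_*$ and $\Pi v=0$.

With $\Pi v=0$, the gradient with respect to $v'_{K'}$ is $-j'u_{K'}$. So $\Theta$ can be lowered unless $\varsigma'=1$, and in that case $\lambda=2\beta_2$. This proves the claim.

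By compactness there are $\vartheta_0>0$ and a finite list of coefficient vectors $\theta$ with the following property. Suppose that $k\cdot\sigma\le\frac r2|\sigma_K|^2+\vartheta_0$, and that one of $|k|$, $|r-r_*|$, $\lambda-2\beta_2$ is at least $\delta/2$. Then some $\theta$ in the list gives $\Theta\le-\vartheta_0$. We call such parameters *bad*. The property persists if $\varsigma,\varsigma'$ inside the logarithm are replaced by $\varsigma\vee\varsigma_0,\varsigma'\vee\varsigma_0$ for a small $\varsigma_0>0$, and we make this replacement.

The remaining constants are chosen in the order $\vartheta,\vartheta',\tau,\iota',\rho,\iota,\alpha$. Each is small enough given $\vartheta_0$ and its predecessors.

*Step 2: the expected volume.* Fix $c,K,k,r,\lambda$ and an orthonormal pair $(\sigma,u)$ with bad parameters and $\|\sigma\|_\infty\le\iota'$. Let $\Pi'$ project onto $\{\sigma,u\}^\perp$. Let $\mathcal A(\sigma,u)$ be the event that the conclusions of Lemma 1 hold and

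$$|\Pi(w+k)|\le\rho,\qquad|\Pi'Hu|\le\rho,\qquad|w+k-r\sigma|\le\iota',\qquad|\Pi Hu-\lambda u|\le\iota' .\tag{14}$$

The vectors $w-\zeta$ and $\Pi Hu$ are $\varepsilon^{-1}(P_N-P)$ applied, respectively, to

$$Y=\xi h_+-\sigma1_A,\qquad Y'=\Pi\big(\xi(\xi\cdot u)-u\big)1_A .$$

We first compute their covariance. For bounded $y\perp\sigma$, the Lévy–Khintchine formula shows that the logarithm of the joint characteristic function of $\xi\cdot\sigma$ and $\xi\cdot y$ splits into its two marginal parts, up to $O(\|\sigma\|_\infty)$. All moments are uniformly bounded. So, with an error that vanishes with $\iota'$, we may treat $\xi\cdot\sigma$ as a standard normal variable independent of the linear forms orthogonal to $\sigma$.

Gaussian integration by parts gives $\operatorname{Var}(Z(Z-t)_+-1_{Z>t})=\mathbb E(Z-t)_+^2+1/g$. Hence, for any $v$ and any $v'\perp\sigma$,

$$\operatorname{Var}(v\cdot Y+v'\cdot Y')+c^2|v|^2=\beta_1^2|v|^2+\beta_2^2\big((v\cdot\sigma)^2+|v'|^2+(v'\cdot u)^2\big)+\mathcal R .\tag{15}$$

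The remainder comes from the third and fourth cumulants of the code and from the error just described. It obeys

$$|\mathcal R|\le\tfrac12C_0\big(|\Pi v||v'\circ u|+|v'\circ u|^2\big)+\tau(|v|^2+|v'|^2),$$

with $C_0$ depending only on the code and on $g$. Note that $|v'\circ u|\le\tau|v'|+|v'_{K'}|$. Two consequences follow.

- The test vectors of Step 1 satisfy $v'\cdot\sigma=O(\iota'/\tau)$. For them, the left side of (15) is at most $\mathcal V+\vartheta$.
- Let $\mathcal C$ be the quadratic form (15) on $\sigma^\perp\times\{\sigma,u\}^\perp$. On the subspace $v'_{K'}=0$, whose codimension is at most $\tau^{-2}$, it is at least $(1-\vartheta)(\beta_1^2|v|^2+\beta_2^2|v'|^2)$.

Take the test vectors that give $\Theta\le-\vartheta_0$. Let $f$ be $v\cdot Y+v'\cdot Y'$ clipped at $\pm\varepsilon^{-1/2}$, and put $\mathcal T=v\cdot\zeta+\varepsilon^{-1}(P_N-P)f$. The unclipped function is bounded by a constant plus a multiple of the squares of four linear forms in $X$. By Lemma 1(b), the clipping therefore changes $\mathcal T$ by $O(\varepsilon^{1/4})$. From (14),

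$$1_{\mathcal A}\le\exp\Big(p\big[1+\mathcal T-v\cdot(r\sigma-k)-\lambda v'\cdot u+\vartheta\big]-\frac p{2\rho^2}\big(|\Pi(w+k)|^2+|\Pi'Hu|^2\big)\Big).$$

Write the Gaussian factor as the average of $\exp\big(ip[\psi\cdot(w+k)+\psi'\cdot Hu]\big)$. Here $(\psi,\psi')$ is a centered Gaussian vector in $\sigma^\perp\times\{\sigma,u\}^\perp$, with covariance $I/(p\rho^2)$.

For fixed $(\psi,\psi')$, the expectation factorizes over $z$ and the $N$ units. With $f'=\psi\cdot Y+\psi'\cdot Y'$ and $|(\psi,\psi')|\le R$, each unit contributes

$$\big|Pe^{\varepsilon(f-Pf)+i\varepsilon(f'-Pf')}\big|\le\exp\Big(\frac{\varepsilon^2}2(\operatorname{Var}f-\operatorname{Var}f')+C_R\,\varepsilon^3\Big).$$

This is Taylor's formula, which applies because $\varepsilon|f|\le1$. The vector $z$ contributes a factor of modulus $\exp(pc^2(|v|^2-|\psi|^2)/2)$.

The range $|(\psi,\psi')|>R$ contributes at most $e^{Cp-p\rho^2R^2/4}$, which is negligible once $R$ is large in terms of $\rho$. Clipping does not increase variance, and $N\varepsilon^2=p$. The average over $(\psi,\psi')$ thus produces the factor

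$$\det(I+\mathcal C/\rho^2)^{-1/2}\le e^{o(p)}\Big(\frac{\rho^2}{(1-\vartheta)\beta_1\beta_2}\Big)^p .$$

Altogether,

$$\mathbb P(\mathcal A(\sigma,u))\le\frac{\rho^{2p}}{(\varsigma\vee\varsigma_0)^p(\varsigma'\vee\varsigma_0)^p}\exp\big(-p[\Lambda(r)+\Lambda(\lambda)+\vartheta_0-C\vartheta]+o(p)\big).$$

Integrate this bound over the pairs, using surface measure on the unit sphere and on the unit sphere of $\sigma^\perp$. The total mass is $\mathsf v_p^2e^{o(p)}$, where $\mathsf v_p$ is the volume of the unit ball in $\mathbb R^p$.

For a uniform unit vector, the squared norm outside a fixed subspace of dimension at most $\sqrt p$ has a beta distribution. So that norm is at most a fixed $y$ with probability at most $y^pe^{o(p)}$. There are only polynomially many sets $K'$. The two denominators therefore cost only $e^{o(p)}$, and

$$\mathbb E\operatorname{vol}\{(\sigma,u)\text{ as above}:\mathcal A(\sigma,u)\text{ holds}\}\le\mathsf v_p^2\rho^{2p}\exp\big(-p[\Lambda(r)+\Lambda(\lambda)+\vartheta_0-C\vartheta]+o(p)\big).\tag{16}$$

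*Step 3: the volume produced by a counterexample.* Let $\sigma_0$ satisfy the hypotheses but violate the conclusion. Round $c$, $k$, $r$ and $\lambda=\lambda(\sigma_0)$ to nets of mesh $\iota$, keeping $r,\lambda\ge2\beta_2$. This moves $\lambda$ only slightly, by the semicircle law. Including the choice of $K$, there are $e^{o(p)}$ possible outcomes.

Let $\Pi_0$ project onto $\sigma_0^\perp$, and let $|\cdot|$ applied to a symmetric matrix denote its absolute value. Consider the points

$$\sigma=\sqrt{1-|y|^2}\,\sigma_0+y,\qquad y\perp\sigma_0,\qquad\big|\big(|\Pi_0H(\sigma_0)\Pi_0-r|+\vartheta'\big)y\big|\le(1-\vartheta)\rho .$$

Here $|y|\le\rho/\vartheta'$, so these points have $\|\sigma\|_\infty\le\iota'$ and bad parameters. By the semicircle law, their area is at least $\mathsf v_p\rho^pe^{-p(\Lambda(r)+C\vartheta)}$.

Put $\omega=(\rho/\vartheta'+\iota+\varepsilon)^{1/8}$. By (8) and (12),

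$$w(\sigma)+k=\big(r+d(\sigma_0)-d(\sigma)\big)\sigma+(H(\sigma_0)-r)y+O(\iota+\omega|y|).$$

Projecting onto $\sigma^\perp$ gives $|\Pi(w+k)|\le(1-\vartheta)\rho+O(\iota+\omega\rho/\vartheta')\le\rho$. Also $|w+k-r\sigma|=O(\omega)\le\iota'$.

For each such $\sigma$, let $u_\sigma$ be a unit top eigenvector of $\Pi H(\sigma)\Pi$. By (8), $|\lambda(\sigma)-\lambda|\le\iota'/2$. Consider

$$u=\sqrt{1-|y'|^2}\,u_\sigma+y',\qquad y'\perp\sigma,u_\sigma,\qquad\big|(\lambda(\sigma)-\Pi H\Pi+\vartheta')y'\big|\le\rho .$$

These vectors satisfy $|\Pi Hu-\lambda(\sigma)u|\le\rho$, and hence the other two conditions in (14). Their area is at least $\mathsf v_p\rho^pe^{-p(\Lambda(\lambda)+C\vartheta)}$.

The volume in (16) is therefore at least $\mathsf v_p^2\rho^{2p}e^{-p(\Lambda(r)+\Lambda(\lambda)+C\vartheta)}$. By Markov's inequality and a union bound over the nets, a counterexample exists on the event of Lemma 1 with probability at most $e^{-p(\vartheta_0-C\vartheta)+o(p)}$. This tends to zero. ∎

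Proposition 2 shows that all the relevant points are well-conditioned maxima of $W$. By varying the signal, we now show that they are all close to the same one.

**Proposition 3.** *Let $c=\gamma\bar a$. For small $\alpha$ there is, with high probability, a unit vector $\sigma_*$ with the following property. Every $\sigma$ that satisfies the hypotheses of Proposition 2, with $M=O(1)$ and $\iota=o(1)$, is within $o(1)$ of $\sigma_*$.*

*Proof.* Let $c$ range over $[\gamma\bar a,c_1]$, with $c_1$ a large constant. On this interval $r_*-2\beta_2\ge\Gamma$, where $\Gamma$ is the value at $c=\gamma\bar a$.

Suppose that $(\sigma,k,r)$ satisfies the conclusion of Proposition 2 with $\delta\le\Gamma/8$, and put $e=w+k-r\sigma$. By (11) there is $\rho_0>0$, depending only on $\Gamma$ and the constants of Lemma 1, such that for small $\|\sigma\|_\infty$ and $\alpha$,

$$W(\sigma+v)-W(\sigma)\le(e-k)\cdot v-\tfrac\Gamma4|v|^2\qquad\text{if }|v|\le\rho_0,\ |\sigma+v|=1 .\tag{17}$$

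Let $\mathcal D$ be the set of unit vectors with $\|\sigma\|_\infty\le\iota_1$. Here $\iota_1$ is a small constant such that $\iota_1^{-2}$ is not an integer. Call a local maximum of $W$ on $\mathcal D$ a *peak*.

At a peak let $K=\{\mu:|\sigma_\mu|=\iota_1\}$. Then $\sigma_{K^c}\ne0$, so the constraints are independent and Lagrange multipliers exist:

$$w+k=r\sigma,\qquad k\text{ supported on }K,\qquad k_\mu\sigma_\mu\le0 .$$

Apply (11) to variations that vanish on $K$. The semicircle law then gives $r\ge2\beta_2-\iota$, for any prescribed $\iota$, once $\iota_1$ and $\alpha$ are small. Also $r^2+|k|^2\le|w|^2$ is bounded. So Proposition 2 applies to every peak.

For $\sigma+v\in\mathcal D$ we have $-k\cdot v\le0$. By (17), $W$ decreases by at least $\Gamma|v|^2/4$ within distance $\rho_0$ of a peak. In particular, distinct peaks are more than $\rho_0$ apart.

Changing $c$ by $\Delta c$ changes $W$ by at most $2|\Delta c|$. If $|\Delta c|<\Gamma\rho_0^2/256$, each peak therefore has a peak of the new function within distance $\rho_0/4$. This assignment is injective, and it works in both directions. So the number of peaks does not depend on $c$.

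For every $\sigma+v\in\mathcal D$, a peak $\sigma$ satisfies

$$W(\sigma+v)-W(\sigma)\le w\cdot v+C|v|^2\le(C-r/2)|v|^2,$$

with $C$ independent of $c$. At $c=c_1$ we have $r\ge r_*-\delta>2C$, so every peak is the strict global maximum. Hence there is exactly one peak for each $c$. Let $\sigma_*$ be the one at $c=\gamma\bar a$.

Finally, let $\sigma$ be as in the statement. Proposition 2 gives $|e-k|=o(1)$. By (17), the maximum of $W$ over the part of $\mathcal D$ within distance $\rho_0$ of $\sigma$ is attained at distance $o(1)$ from $\sigma$. It is therefore a peak, and equals $\sigma_*$. ∎

## VI. The null state

We return to $F$. Suppose that $\|m\|_\infty=O(\sqrt\varepsilon)$ and $(|m|,b)=(1,-t)+o(1)$. Put $\sigma=m/|m|$ and $r=(1/g-P_N(A))/\varepsilon$. Lemmas 1 and 2 and Eq. (8) give

$$\nabla F(m)=\varepsilon(rm-w(\sigma))-(\kappa_\mu m_\mu^2)_\mu+o(\varepsilon),\tag{18}$$

$$S(m)=\varepsilon(rI-H(\sigma))-P[(\xi\xi^T-I)1_A]+(\text{rank one})+o(\varepsilon).\tag{19}$$

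The second term in (19) has bounded Frobenius norm. So if $S\ge0$ on a subspace of codimension at most $\sqrt p$, the semicircle law gives $r\ge2\beta_2-o(1)$.

To construct the null state we minimize $F$ over the convex set

$$\Omega=\{m:\|m\|_\infty\le\varepsilon^2,\ |m|\le2\}.$$

Let $m^*$ be a minimizer. For the cavity argument below, let $F^\mu$ be $F$ with the term $(\xi_i^\mu)^2$ omitted from each $g_i$. Let $m^{(\mu)}$ minimize $F^\mu$ over $\Omega\cap\{m_\mu=0\}$. It can be chosen independently of pattern $\mu$.

Write $\ell(x)=1/g-P_G(A)$. We call $m$ *regular* if

$$(|m|,b)=(1,-t)+O(\varepsilon),\qquad|m\circ m|=o(\varepsilon),\qquad\max_\mu m_\mu\le C\varepsilon,$$

$$\sigma=\sigma_*+o(1),\qquad\ell(x)=\varepsilon\big(r_*+d(\sigma_*)\big)+o(\varepsilon).$$

**Lemma 4.** *Every diffuse local minimum is regular, and so are $m^*$ and all the $m^{(\mu)}$. Moreover $\lambda(\sigma_*)=2\beta_2+o(1)$.*

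*Proof.* Let $m$ be a diffuse local minimum. Put

$$K=\{\mu:|m_\mu|>\varepsilon^2\},\qquad k=\kappa\,(m\circ m)_K/\varepsilon .$$

By Lemma 3 and (18), $r$ and $k$ are bounded and $|w+k-r\sigma|=o(1)$. By (19), $r\ge2\beta_2-o(1)$.

The second condition in (12) comes from the diagonal of $S$. By Lemma 2(b),

$$0\le S_{\mu\mu}=\varepsilon r-2\kappa_\mu m_\mu-(P_N-P)[((\xi^\mu)^2-1)1_A]+O(m_\mu^2)+o(\varepsilon).$$

Multiply by $m_\mu^2$ and sum over $K$. The third term contributes $O(|m\circ m|\sqrt\varepsilon)=o(\varepsilon)$, by Lemma 1(c). We obtain $k\cdot\sigma\le\frac r2|\sigma_K|^2+o(1)$.

Propositions 2 and 3 now give $|k|=o(1)$, $r=r_*+o(1)$ and $\sigma=\sigma_*+o(1)$. Hence $|m\circ m|=o(\varepsilon)$. By Lemma 2(c), $\ell=\varepsilon(r+d(\sigma))+o(\varepsilon)$. So $m$ is regular.

Next consider $m^*$. On $\Omega$ the maximizer $b$ is bounded, and $F(m)=F_G(|m|)+o(1)$, where

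$$F_G(R)=\frac{R^2}{2g}+\max_b\Big[\bar ab-\frac12\mathbb E(RZ+b)_+^2\Big],\qquad F_G'(R)=R\big(1/g-\mathbb P(RZ+b>0)\big).$$

The constraint $\mathbb E(RZ+b)_+=\bar a$ makes $b/R$ strictly decreasing, and equal to $-t$ at $R=1$. So $F_G$ has its unique minimum at $R=1$. Since $\Omega$ contains unit vectors, $(|m^*|,b)=(1,-t)+o(1)$.

At $m^*$ we have $\nabla F=\varepsilon k$, where $k$ is supported on the saturated coordinates and $k\cdot m^*\le0$. There are at most $4\varepsilon^{-4}$ such coordinates. On the others $S\ge0$, so $r\ge2\beta_2-o(1)$.

By (18), $rm^*-k=w+o(1)$. As $r>0$ and $k\cdot m^*\le0$, both $r$ and $k$ are bounded. Then $\ell=O(\varepsilon)$, and $(|m^*|,b)=(1,-t)+O(\varepsilon)$ as in Lemma 3. Propositions 2 and 3 apply, so $m^*$ is regular. With (8) and the semicircle law, they also give $\lambda(\sigma_*)=2\beta_2+o(1)$.

The same argument applies to $m^{(\mu)}$ and $F^\mu$, with $\mu$ added to the support of $k$. It used only that the weights are $1+O(\alpha)$. Passing from $F^\mu$ to $F$ changes $b$ and the gradient by $o_N(1)$, uniformly in $\mu$, by Lemma 1(e). This preserves regularity. ∎

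Let $\Pi_*$ project onto $\sigma_*^\perp$, and put

$$\mathsf B=r_*I-\Pi_*H(\sigma_*)\Pi_* .$$

By Lemma 4, the least eigenvalue of $\mathsf B$ is $\Gamma+o(1)$.

**Lemma 5.** *Let $m,m'$ be regular, and put $v=m-m'$ and $\varrho=|m|-|m'|$. Then*

$$\begin{aligned}(\nabla F(m)-\nabla F(m'))\cdot v\ \ge\ &\varepsilon\,v^T\mathsf Bv-\kappa\sum_\mu(m_\mu+m'_\mu)v_\mu^2+\tfrac12g\bar a\varphi\,\varrho^2\\&-o(1)\Big(\varepsilon|v|^2+\sum_\mu(|m_\mu|+|m'_\mu|)v_\mu^2\Big).\end{aligned}\tag{20}$$

*Proof.* Along the segment from $x'$ to $x$, Lemma 2(c) and (8) give

$$(\hat P_N-P_G)[XX^T1_A]=\varepsilon\mathcal H(\sigma_*,-t)+\operatorname{diag}\big((2\kappa_\mu m_\mu)_\mu,0\big)+o(\varepsilon).\tag{21}$$

Here $m$ denotes the running point. We subtract the equations (5) at the two ends, treating the Gaussian part exactly and integrating (21) for the rest.

Put $\Delta b=b-b'$. The constraint in (5) gives $\varphi\varrho+\Delta b/g=O(\varepsilon)(|v|+|\Delta b|)$. Therefore

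$$\Delta b=-g\varphi\varrho+O(\varepsilon|v|),\qquad\ell-\ell'=-\varphi(\Delta b+t\varrho)+O(\varepsilon|v|)=g\bar a\varphi\,\varrho+O(\varepsilon|v|).$$

The Gaussian part of $\nabla F$ is $\ell m$, and

$$\begin{aligned}(\ell m-\ell'm')\cdot v&=\tfrac12(\ell+\ell')|v|^2+\tfrac12(\ell-\ell')(|m|^2-|m'|^2)\\&=\varepsilon(r_*+d(\sigma_*))|v|^2+g\bar a\varphi\,\varrho^2+O(\varepsilon|v||\varrho|)+o(\varepsilon)|v|^2 .\end{aligned}$$

From this we subtract the contribution of (21), which is

$$\varepsilon\,v^T\big(H(\sigma_*)+d(\sigma_*)I\big)v+\kappa\sum_\mu(m_\mu+m'_\mu)v_\mu^2+O(\varepsilon|v||\Delta b|),$$

up to errors of the type displayed in (20).

Finally, $v\cdot(m+m')=O(|\varrho|)$, so $v\cdot\sigma_*=O(|\varrho|)+o(1)|v|$. Inserting the projections $\Pi_*$ thus costs $O(\varepsilon|v||\varrho|)+o(\varepsilon)|v|^2$. All terms $O(\varepsilon|v||\varrho|)$ are absorbed by half of the $\varrho^2$ term and by $O(\varepsilon^2)|v|^2$. ∎

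We can now finish the proof of the Theorem.

*Existence.* Apply (20) to $m^*$ and $m^{(\mu)}$. All their coordinates are $O(\varepsilon^2)$, so the right side is at least $\Gamma\varepsilon|v|^2/2$.

Both points are minimizers over convex sets, and $m^*-m_\mu^*e_\mu$ is feasible for $m^{(\mu)}$. Their variational inequalities bound the left side by $(|\partial_\mu F^\mu(m^{(\mu)})|+o_N(1))|v|$. Here

$$\partial_\mu F^\mu(m^{(\mu)})=-\frac1{gN}\sum_i\xi_i^\mu V_i^{(\mu)}-\varepsilon\zeta_\mu .$$

The cavity rates $V_i^{(\mu)}$ are independent of pattern $\mu$. On the event of Lemma 1 they satisfy $\sum_i(V_i^{(\mu)})^2\le CN$.

By Bernstein's inequality and a union bound, these derivatives are all $o_N(1)$ with high probability. Since $v_\mu=m_\mu^*$, we get $\|m^*\|_\infty=o_N(1)$. So $m^*$ lies in the interior of $\Omega$ and is a local minimum of $F$. As $\|s\|_\infty\to0$, its overlaps satisfy (b).

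*Uniqueness.* Let $m$ be any diffuse local minimum, and put $v=m-m^*$. The left side of (20) vanishes. Since $m_\mu\le C\varepsilon$, we have $-m_\mu\ge|m_\mu|-2C\varepsilon$. So (20) first gives

$$\sum_\mu|m_\mu|v_\mu^2\le C\varepsilon|v|^2,$$

and then

$$\varepsilon\,v^T\mathsf Bv-\kappa\sum_\mu m_\mu v_\mu^2\le o(\varepsilon)|v|^2 .\tag{22}$$

Next we test $S(m)\ge0$ on $\tilde v=v-(v\cdot m)m/|m|^2$, which is orthogonal to $m$. The Gaussian terms proportional to $mm^T$ drop out, and the rank-one term of (6) contributes $O(\varepsilon^2)|v|^2$. By (21),

$$0\le\varepsilon\,\tilde v^T\mathsf B\tilde v-2\sum_\mu\kappa_\mu m_\mu\tilde v_\mu^2+o(\varepsilon)|v|^2 .$$

Now $|v\cdot m|\le C|v|$ and $|m\circ m|=o(\varepsilon)$, so replacing $\tilde v$ by $v$ in the sum costs $o(\varepsilon)|v|^2$. The first application of (20) also gave $\varrho^2\le C\varepsilon|v|^2$. Hence $v\cdot m=O(|\varrho|)+|v|^2/2=o(1)|v|$, and the same replacement is allowed in the first term. Thus

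$$\varepsilon\,v^T\mathsf Bv-2\kappa\sum_\mu m_\mu v_\mu^2\ge-o(\varepsilon)|v|^2 .\tag{23}$$

Subtracting (23) from twice (22) gives $v^T\mathsf Bv\le o(1)|v|^2$. Since $\mathsf B\ge\Gamma-o(1)$, it follows that $v=0$.

Together with Proposition 1 and $|s|=O(\varepsilon)$, this proves that there are exactly $p+1$ attractors, and it proves (a).

*The gap.* By (21), the restriction of $S(m^*)$ to $(m^*)^\perp$ agrees with that of $\varepsilon\mathsf B$ up to $o(\varepsilon)$. The radial entry is $g\varphi^2-t\varphi+o(1)=g\bar a\varphi+o(1)$, which is bounded away from zero. The mixed entries are $O(\varepsilon)$, so they shift the low eigenvalues by $O(\varepsilon^2)$. The least eigenvalue is therefore $(\Gamma+o(1))\varepsilon$, which is (c). ∎

## VII. Conclusion

For admissible codes, gain between 1 and 2, and small extensive load, the covariance rule stores its $p$ memories together with just one other attractor. That attractor resembles no memory, so a network that settles in it has reported a failure rather than a false recollection. This makes precise, and strengthens, the picture proposed in [7,8] for the exponential code.

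Two mechanisms are involved. The positive jumps of the code destabilize mixtures, down to those whose overlaps are as small as the noise. What remains is a random landscape on a sphere, and it has a single minimum when $\beta_1>\beta_2$. Without a signal, this condition says that more than half of the units are active in the null state. For any higher gain, a random signal with $\gamma^2>t/\bar a$ restores it while changing the inputs by only $O(\sqrt\alpha)$ in root mean square.

The gap coefficient $\Gamma$ vanishes on the boundary $\gamma^2\bar a=t$. By analogy with spherical spin glasses [10,12], we expect glassy behaviour beyond this boundary, but we have not proved it. The constant $\alpha_0$ is not explicit, and we do not claim that it reaches the storage capacity. Binary and ternary codes, diluted connectivity and the sizes of the basins are not covered by the Theorem.
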